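# SIMULTANEOUS LOCAL FUNCTIONAL HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

*A signal is observed in Gaussian white noise on $[0,1]^d$. For all regions of a given family at once, we want to decide whether it vanishes on the region or has energy at least $\rho^2$ there. Errors of both types are controlled familywise, so the region may be chosen after seeing the data. For Hölder signals of known smoothness $s$, and for every family satisfying a uniform corkscrew condition, we determine the minimax $\rho^2$ from an entropy of the family within one logarithmic factor. The order of this entropy cannot determine it more precisely. A fixed family of such regions with entropy of order $\delta^{-\kappa}$ can be tested at the rate of a single region if $\kappa<1+d/(2s)$, and cannot if $\kappa>1+d/(2s)$. For nondegenerate convex bodies and for regions under smooth graphs, we find the exact rates over Besov balls with $p\ge2$, except at one critical index, and give an adaptive procedure.*

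*Key words: chaining, familywise error, local signal detection, metric entropy, minimax hypothesis testing.*

*2020 Mathematics Subject Classification: primary 62G10, secondary 62G20, 62J15.*

## 1. Introduction

Suppose that we observe

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1]^d, \tag{1}$$

where $dW$ is Gaussian white noise and the unknown signal $f$ has smoothness $s$. The smallest energy $\|f\|^2$ at which such a signal can be reliably told from zero is of order

$$\psi_\varepsilon=\varepsilon^{8s/(4s+d)}$$

(see Ingster & Suslina [13]). Abramovich & Heller [1] posed the local question of whether $f$ vanishes on an interval of length $\Delta\to0$. They found a nonparametric and a parametric regime, depending on the relation between $\varepsilon$ and $\Delta$.

Their interval is specified in advance. An analyst who looks for a local signal, however, usually wants to know where it is, and chooses the region after inspecting the record. The tests must then be right for all candidate regions together. We ask what this costs, for a general family of regions.

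The closest earlier work is as follows. Fromont, Lerasle & Reynaud-Bouret [11] introduced the familywise separation rate, which is our criterion, and evaluated it for hypotheses on the coordinates of a Gaussian vector. The multiscale tests of Dümbgen & Spokoiny [10] and Datta & Sen [7] examine intervals or boxes and are optimal for separation in the supremum norm. Cai & Yuan [6] treat a smooth segment of unknown location, and Arias-Castro, Candès & Durand [2] a constant signal on an unknown cluster; both test the single hypothesis $f\equiv0$. Goeman, Hemerik & Solari [12] describe the admissible procedures for inference on all subsets, but not their rates. We know of no minimax result for smooth signals, separated from zero in energy, over a general family of regions.

Our main result concerns Hölder signals and regions that satisfy a corkscrew condition. Let $H(h,\delta)$ be the entropy of the family at precision $\delta$ in measure, when displacements smaller than $h$ are ignored. Define $\delta(h)$, capped at the largest measure of a region, by the balance

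$$\delta\cdot\min\left(h^{4s+d}\varepsilon^{-4},\,h^{2s}\varepsilon^{-2}\right)\approx 1+H(h,\delta).$$

The two terms of the minimum correspond to the two regimes of [1]. We show that the minimax energy equals the sum of $h^{2s}\delta(h)$ over the relevant dyadic scales, within a factor $\log\varepsilon^{-1}$. The constants are uniform over all such families.

One might expect simultaneous testing to be free only when the noise $W(A)$ is bounded over the family. For entropy of order $\delta^{-\kappa}$ this requires $\kappa\le1$, the Donsker threshold. The true threshold is $1+d/(2s)$. For example, a Lipschitz signal can be tested on all convex sets at the rate $\psi_\varepsilon$ in every dimension. Intuitively, fine details of a region have small measure and matter only for strong signals. Strong signals are visible at a coarse resolution, where there is less noise. Our test therefore uses a chain of approximations to the region, with *coarser* resolutions for *finer* links.

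Section 2 states the results and constructs the tests. Section 3 discusses their scope, and the Appendix contains the proofs.

## 2. Simultaneous Local Testing

**2.1. Simultaneous testing problem.** Let $\mathcal A$ be a family of measurable subsets of $[0,1]^d$, which may depend on $\varepsilon$. Write $|A|$ for Lebesgue measure and $\|f\|_A^2=\int_Af^2$, and assume that $\Delta=\sup_{A\in\mathcal A}|A|>0$. Distances are taken in the maximum norm.

Until Section 2.4, $f$ belongs to the Hölder class $\Sigma(s)$, $s>0$. Its partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant 1. Other constants reduce to this one by rescaling $\varepsilon$.

A procedure is a collection $\phi=(\phi_A)_{A\in\mathcal A}$ of possibly randomized tests. Its errors are the (outer) probabilities

$$\alpha(\phi)=\sup_fP_f\{\exists A:\ \|f\|_A=0,\ \phi_A=1\},\qquad \beta(\phi,\rho)=\sup_fP_f\{\exists A:\ \|f\|_A\ge\rho,\ \phi_A=0\}.$$

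Fix $\alpha,\beta>0$ with $\alpha+\beta<1/4$.

**Definition 2.1.** A number $\rho$ is *attainable* if some $\phi$ has $\alpha(\phi)\le\alpha$ and $\beta(\phi,\rho)\le\beta$. The *minimax rate* $\rho(\varepsilon,\mathcal A)$ is the infimum of attainable numbers.

If all regions have measure $\Delta$, then $\rho^2/\Delta$ is the average power used in [1].

Open balls $B(x,r)$ and complements are relative to $[0,1]^d$, so $r^d\le|B(x,r)|\le(2r)^d$ for $r\le1$. Put

$$A^{+r}=\{x:\operatorname{dist}(x,A)<r\},\qquad A^{-r}=\{x:B(x,r)\subset A\}.$$

**Definition 2.2.** Let $0<\theta\le1$. A set $A$ is *$(\theta,r_0)$-regular* if, for both $F=A$ and $F=A^c$, the set $F\cap B(x,r)$ contains a ball of radius $\theta r$ whenever $x\in F$ and $r\le r_0$.

This is the two-sided corkscrew condition. It allows Lipschitz and snowflake boundaries, as well as arbitrary unions of pixels of side at least $r_0$. We need it only up to the vanishing radius

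$$\bar h=(\varepsilon^2\log\varepsilon^{-1})^{1/(2s+d)}.$$

**2.2. Minimax simultaneous testing rate.** Define

$$D_h(A,A')=|A\setminus A'^{+h}|+|A'\setminus A^{+h}|,\qquad D_0(A,A')=|A\triangle A'|.$$

An *$(h,\delta)$-packing* is a subfamily of $\mathcal A$ whose distinct members satisfy $D_h>\delta$. Let $H(h,\delta)$ be the logarithm of its largest possible cardinality. Set

$$\tau(h)=h^{2s+d}\varepsilon^{-2},\qquad J(h)=h^{-d}\min\{\tau(h)^2,\tau(h)\},$$

$$\delta(h)=\sup\{\delta\in(0,\Delta]:\ \delta J(h)\le1+H(h,\delta)\},$$

$$E(h)=h^{2s}\delta(h),\qquad \Gamma=\sum_{j:\,2^{-j}\le\bar h}E(2^{-j}).$$

One may think of $E(h)$ as the energy that can stay hidden at scale $h$. Let $\Gamma_0$ be the same sum with $H(0,\delta)$ in place of $H(h,\delta)$.

**Theorem 2.1.** *There are $c,C,\varepsilon_0>0$, depending only on $s,d,\theta,\alpha,\beta$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

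(i) *For every family of $(\theta,\bar h)$-regular regions,*

$$c\sup_{0<h\le\bar h}\frac{E(h)}{\log(2+\tau(h))}\ \le\ \rho^2(\varepsilon,\mathcal A)\ \le\ C\,\Gamma. \tag{2}$$

*Moreover, $\rho^2(\varepsilon,\mathcal A)\ge c\,\Gamma/\log\varepsilon^{-1}$.*

(ii) *For every family of measurable regions, $\rho^2(\varepsilon,\mathcal A)\le C\,\Gamma_0$.*

The bounds in (2) have the same order whenever $\Gamma$ is comparable to one of its terms with $\tau(h)\le1$. In general the logarithm cannot be removed.

**Proposition 2.1.** *There are two families $\mathcal A'$ and $\mathcal A''$ of $(1/2,\bar h)$-regular regions, depending on $\varepsilon$, whose entropies $H(h,\delta)$ have the same order uniformly in $h\le\bar h$ and small $\delta$, while*

$$\rho^2(\varepsilon,\mathcal A')\asymp\psi_\varepsilon,\qquad \rho^2(\varepsilon,\mathcal A'')\asymp\psi_\varepsilon\log\varepsilon^{-1}.$$

The next theorem locates the point at which simultaneous testing stops being free.

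**Theorem 2.2.** *Let $\mathcal A$ be fixed and $\kappa_\infty=1+d/(2s)$.*

(i) *If $H(0,\delta)=O(\delta^{-\kappa})$ for some $0<\kappa<\kappa_\infty$, then $\rho^2(\varepsilon,\mathcal A)=O(\psi_\varepsilon)$.*

(ii) *If the regions are $(\theta,r_0)$-regular for fixed $\theta,r_0$, and $\sup_\delta\delta^{\kappa_\infty}H(0,\delta)=\infty$, then $\rho^2(\varepsilon,\mathcal A)/\psi_\varepsilon\to\infty$.*

For $d\ge2$, the family of all convex sets has $\kappa=(d-1)/2$ (Bronshtein [4]). Part (i) applies to it whenever $s(d-3)<d$. In the one-dimensional setting of [1] we obtain the following.

**Corollary 2.1.** *Let $d=1$, and let $\mathcal A$ consist of all unions of at most $K$ intervals with measure $\Delta\le1/4$. If $\Delta/K\ge\varepsilon^{2/(2s+1)}\log^4\varepsilon^{-1}$, then, uniformly in $K$ and $\Delta$,*

$$\frac{\rho^2(\varepsilon,\mathcal A)}{\Delta}\asymp\left(\frac{\varepsilon^4K\log\Delta^{-1}}{\Delta}\right)^{2s/(4s+1)}.$$

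The factor $K\log\Delta^{-1}$ is the price of choosing the region from the data. The power of $\Delta$ differs from that displayed in [1], because rescaling multiplies the radius of a Hölder ball by $\Delta^{s+1/2}$ rather than by $\Delta^s$.

**2.3. Nonadaptive simultaneous test.** Fix an integer $m\ge s$. For dyadic $h$, let $P_h$ be the orthogonal projection onto piecewise polynomials of degree at most $m$ on the grid of side $h$. For a function $|g|\le1$, regarded as a multiplication operator, put

$$G=gP_h+P_hg-P_hgP_h,\qquad T(g,h)=\langle Y,GY\rangle-\varepsilon^2\operatorname{tr}G. \tag{3}$$

Since $G$ has finite rank, $T(g,h)$ is well defined. It is the white noise version of Laurent's [15] estimator of $\int gf^2$. We combine it with chaining (see Dudley [9]) in four steps.

*Scales and nets.* Let $\lambda$ be the smallest power of two with $\lambda\ge1+2/\theta$. Start at the largest dyadic number not exceeding $\theta\bar h/(2\lambda^2)$. Divide repeatedly by $\lambda^2$, stopping at the first $h$ with $\delta(h)\ge\Delta/2$. This happens because $J(h)\to0$. Label the scales $h_0<\dots<h_L$, and put $h_{L+1}=\lambda^2h_L$ and $\delta_k=2\delta(h_k)$. Then $\delta_0\ge\Delta$ and

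$$1+H(h_k,\delta_k)\le\delta_kJ(h_k),\qquad1\le k\le L. \tag{4}$$

For $k\ge1$, fix a maximal $(h_k,\delta_k)$-packing and assign to each $A$ a member $A_k$ of it with $D_{h_k}(A,A_k)\le\delta_k$. For $k=0$ this inequality holds with $A_0=\emptyset$.

*The chain.* The sets $A_k\triangle A_{k-1}$ need not be small, so we change the approximation only where necessary. Put $S_0=\emptyset$ and

$$I_k=A_k^{-\lambda h_k},\qquad O_k=A_k^{+\lambda h_k},\qquad S_k=(S_{k-1}\cup I_k)\cap O_k.$$

*Screening.* By adding and subtracting independent white noise, split $Y$ into two independent observations with noise level $\sqrt2\varepsilon$. Let $\hat f$ be the result of applying $P_{h_L}$ to the first, and let $V=\{|\hat f|\le C_0h_L^s\}$.

*The statistic.* Let $n$ be the first $k\ge1$ with $\tau(h_k)\ge1$. It exists for small $\varepsilon$ if $L\ge1$. Put

$$g_k=(\mathbf 1_{S_k}-\mathbf 1_{S_{k-1}})\mathbf 1_V\quad(k<n),\qquad g_n=(\mathbf 1_{S_L}-\mathbf 1_{S_{n-1}})\mathbf 1_V.$$

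From the second observation, with its noise level, compute $T_A=\sum_{k=1}^nT(g_k,h_k)$. If $L=0$, set $T_A=0$. Finally,

$$\phi_A^*=\mathbf 1\{|A\setminus V|>0\ \text{ or }\ T_A>C_1\Gamma\}.$$

**Theorem 2.3.** *Under the conditions of Theorem* 2.1(i), *there are constants $C_0,C_1,C$ such that $\alpha(\phi^*)\le\alpha$ and $\beta(\phi^*,\sqrt{C\Gamma})\le\beta$. For arbitrary measurable regions the same holds with $\Gamma_0$, if one takes $\theta=1$, uses $D_0$ throughout and puts $S_k=A_k$.*

**2.4. Exact rates and an adaptive test for geometric families.** Let $d\ge2$, and consider two families familiar from image analysis (Korostelev & Tsybakov [14]):

(a) closed convex subsets of $[1/4,3/4]^d$ containing a Euclidean ball of radius $1/8$, with $\kappa=(d-1)/2$;

(b) sets $\{x_d\le b(x_1,\dots,x_{d-1})\}$, where $b\in\Sigma(\nu)$, $\nu\ge1$ and $1/4\le b\le3/4$, with $\kappa=(d-1)/\nu$.

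Both are regular with fixed constants, and the $u$-neighborhood of the boundary of a member has measure at most $Cu$. Both have Hausdorff $u$-nets of log-cardinality at most $Cu^{-\kappa}$ (see [4] and Chapter 8 of [9]).

Put $u_j=2^{-j}$. Erode the convex bodies in a $u_j/3$-net by $u_j/3$, or lower the graphs in a uniform $u_j/3$-net by $u_j/3$. This assigns to each $A$ one of at most $\exp(Cu_j^{-\kappa})$ sets $A_{(j)}$ with

$$A^{-u_j}\subset A_{(j)}\subset A,\qquad A_{(0)}=\emptyset.$$

For $j\ge1$, let $\mathcal L_j$ be the collection of *layers* $\Lambda=A_{(j)}\setminus A_{(j-1)}$. Then $|\Lambda|\le Cu_j$ and $\log\#\mathcal L_j\le Cu_j^{-\kappa}$.

The adaptive test $\phi_A^a$ rejects if, for some $j$, some dyadic $h\le1$ and some $\Lambda\in\mathcal L_j$ contained in $A$,

$$T(\mathbf 1_\Lambda,h)>C_*\varepsilon^2\left(\sqrt{y|\Lambda|h^{-d}}+y\right). \tag{5}$$

Here $C_*$ is the constant of Lemma 4.1, $y_0=\log(8/\min(\alpha,\beta))$, and

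$$y=\log\#\mathcal L_j+j+2\log\log_2(2/h)+y_0.$$

**Theorem 2.4.** *Let $\mathcal A$ be family* (a) *or* (b). *Replace $\Sigma(s)$ by a Besov ball $B^s_{p,q}(M)$ with $s>0$, $2\le p\le\infty$ and $1\le q\le\infty$. Put $\sigma=s-1/p$ and $\kappa_p=1+(d/s)(1/2-1/p)$.*

(i) *As $\varepsilon\to0$,*

$$\rho^2(\varepsilon,\mathcal A)\asymp\begin{cases}\psi_\varepsilon&\text{if }\ \kappa<\kappa_p,\\ \varepsilon^{4(2\sigma+1)/(4\sigma+d+1+\kappa)}&\text{if }\ \kappa>\kappa_p.\end{cases}$$

*If $\kappa=\kappa_p$, then $c\psi_\varepsilon\le\rho^2(\varepsilon,\mathcal A)\le C\psi_\varepsilon\log\varepsilon^{-1}$.*

(ii) *The procedure $\phi^a$ has familywise Type* I *error at most $\alpha$ for every $f\in L_2$. For every such Besov ball with $s\le m$, it attains the minimax rate if $\kappa>\kappa_p$, and the rate $\psi_\varepsilon(\log\log\varepsilon^{-1})^{2s/(4s+d)}$ if $\kappa<\kappa_p$.*

The log-log factor is the one familiar from Spokoiny's [17] adaptive global test. Above the threshold it disappears.

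## 3. Concluding Remarks and Discussion

For Hölder signals and regular regions, Theorem 2.1 reduces simultaneous local testing, up to a logarithm, to counting regions. Theorem 2.4 shows that the gain over the Donsker threshold comes from homogeneous smoothness: $\kappa_p$ falls from $1+d/(2s)$ to $1$ as $p$ falls from $\infty$ to $2$.

Several questions remain open. We have no characterization for general families over Besov balls, or when $s$ is unknown, and we do not treat $p<2$. The general lower bound requires regularity. At $\kappa=\kappa_p$ the bounds in Theorem 2.4 differ by a logarithm. Finally, our tests use large nets, and we make no claim about their computational cost.

## 4. Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $\varepsilon$ is small.

**4.1. Auxiliary results.** We use the standard bounds $P_h(x,x)\le Ch^{-d}$ for the kernel of $P_h$, and $\|f-P_hf\|_\infty\le Ch^s$ for $f\in\Sigma(s)$.

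The Remez inequality of Brudnyi & Ganzburg [5] states that a polynomial of fixed degree on a convex body is bounded by a constant times its supremum on any subset occupying a fixed fraction of the volume. Let $B$ be a ball of radius $r$, and let $F\subset B$ with $|F|\ge c|B|$. Apply the inequality to a Taylor polynomial of $f\in\Sigma(s)$, on the part of $F$ where its modulus is at most twice its mean over $F$. This gives

$$\sup_B|f|\le C\left(|B|^{-1}\int_F|f|+r^s\right). \tag{6}$$

Write $W(g)=\int g\,dW$.

**Lemma 4.1.** *Let $f\in L_2$ and $\tilde f=f-P_hf$, and let $|g|\le1$ vanish outside a set of measure $v$. With probability at least $1-6e^{-y}$,*

$$\left|T(g,h)-\int gf^2-2\varepsilon W(gf)+\int g\tilde f^2\right|\le\|g\tilde f\|^2+C_*\varepsilon^2\left(\sqrt{yvh^{-d}}+y\right).$$

*Proof.* We have $G=g-(\mathrm{Id}-P_h)g(\mathrm{Id}-P_h)$. The expression inside the modulus is therefore

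$$-2\varepsilon W\big((\mathrm{Id}-P_h)g\tilde f\big)+\varepsilon^2\big(\langle W,GW\rangle-\operatorname{tr}G\big).$$

Outside probability $2e^{-y}$, the first term has modulus at most $2\varepsilon\sqrt{2y}\|g\tilde f\|\le\|g\tilde f\|^2+2\varepsilon^2y$. Further, $\|G\|_{\rm op}\le2$ and

$$\|G\|_{\rm HS}^2\le9\|gP_h\|^2_{\rm HS}=9\int g^2P_h(x,x)\,dx\le Cvh^{-d}.$$

Lemma 1 of Laurent & Massart [16], applied to the positive and negative parts of $G$, bounds the centered quadratic form by $C(\sqrt y\|G\|_{\rm HS}+y\|G\|_{\rm op})$ outside probability $4e^{-y}$. □

Take $g=\mathbf 1_\Lambda$ and add the Gaussian tail bound for $W(gf)$. Then, with probability at least $1-8e^{-y}$, inequality (5) fails if $\|f\|_\Lambda=0$, and whenever (5) fails,

$$\|f\|_\Lambda^2\le C\|f-P_hf\|_\Lambda^2+C\varepsilon^2\left(\sqrt{y|\Lambda|h^{-d}}+y\right). \tag{7}$$

**Lemma 4.2.** *If $A,A'$ are $(\theta,\bar h)$-regular and $r\le\theta\bar h/2$, then*

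$$|A^{+r}\setminus A'^{+\lambda r}|+|A^{-\lambda r}\setminus A'^{-r}|\le C|A\setminus A'^{+r}|.$$

*Proof.* Let $F=A\setminus A'^{+r}$. If $x$ lies in the first set, then $A\cap B(x,2r)$ contains a ball of radius $\theta r$. This ball lies in $F$ because $\lambda\ge3$.

If $x$ lies in the second set, choose $z\notin A'$ with $|x-z|<r$. There is a ball of radius $2r$ in $B(z,2r/\theta)\setminus A'$. The concentric ball of radius $r$ misses $A'^{+r}$ and lies in $B(x,\lambda r)\subset A$.

In both cases $|F\cap B(x,\lambda r)|\ge(\theta r)^d$. Integrating over $x$ proves the lemma. □

The lower bounds use Ingster's random signs [13]. Fix a smooth nonzero $\varphi$ supported in $(0,1)^d$, and let $\varphi_Q$ be its affine copy on a cube $Q$ of side $w$. Call $w^s\varphi_Q$ a *standard bump*. If $\varphi$ is small enough, every combination of standard bumps on nonoverlapping cubes, with coefficients in $[-1,1]$, belongs to $\Sigma(s)$.

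Inserting a bump of norm $\varepsilon\mu$ with a random sign changes one standardized coordinate from $N(0,1)$ to $\frac12N(\mu,1)+\frac12N(-\mu,1)$. The Kullback–Leibler divergence in either direction is at most

$$\tfrac12\min(\mu^2,\mu^4). \tag{8}$$

The first bound follows by convexity. The second follows in one direction from the second moment $\cosh\mu^2$ of the likelihood ratio, and in the other from $\log\cosh x\ge x^2/2-x^4/12$. For $t$ times a standard bump, $0\le t\le1$, the bound (8) is at most $Ct^2w^dJ(w)$.

Disjoint sets $R_1,\dots,R_N$ are *shattered* if, for every $\omega\in\{0,1\}^N$, some $A_\omega\in\mathcal A$ contains the $R_i$ with $\omega_i=0$ and misses the others. The next lemma is a version of Assouad's (see Tsybakov [18]).

**Lemma 4.3.** *Let each of the shattered sets $R_i$ carry $n_i$ disjoint bumps of norm $\varepsilon\mu_i$, where $n_i\mu_i^4\le c_0$ for a small constant $c_0$. Suppose that all sums of these bumps with coefficients $0,\pm1$ belong to the signal class. Then $\rho^2(\varepsilon,\mathcal A)\ge c\sum_ir_i$, where $r_i=\varepsilon^2n_i\mu_i^2$.*

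*Proof.* Let $\phi$ attain $\rho$. Draw $\omega$ uniformly, and insert the bumps with independent signs on those $R_i$ with $\omega_i=1$. Call the decisions *correct for $\omega$* if $\phi_{A_\omega}=0$, and $\phi_{A_\xi}=1$ whenever $\sum_ir_i\omega_i(1-\xi_i)\ge\rho^2$. This has probability at least $1-\alpha-\beta$.

Draw $\omega'$ from the posterior given $Y$. The decisions are correct for $\omega'$ with the same probability. If they are correct for both, then $\sum_ir_i|\omega_i-\omega_i'|<2\rho^2$. Hence

$$\sum_ir_iP(\omega_i\ne\omega_i')\le2\rho^2+2(\alpha+\beta)\sum_ir_i.$$

Each probability on the left is at least the Bayes error for $\omega_i$. By (8) and Pinsker's inequality, this is at least $(1-\sqrt{c_0})/2$, which exceeds $2(\alpha+\beta)$ for small $c_0$. □

**4.2. Proof of Theorem 2.3.** Put $E_k=h_k^{2s}\delta_k$, $\tau_k=\tau(h_k)$ and $\bar\delta_k=\sum_{j=k}^L\delta_j$. Since the scales grow geometrically,

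$$\sum_kE_k\le2\Gamma,\qquad\sum_kh_k^{2s}\bar\delta_k\le C\Gamma. \tag{9}$$

*Geometry of the chain.* Apply Lemma 4.2 to $A$ and $A_k$, in both orders, with $r=h_k$ and $r=\lambda h_k$. Each of the sets

$$A^{+h_k}\setminus O_k,\qquad O_k\setminus A^{+h_{k+1}},\qquad I_k\setminus A^{-h_k},\qquad A^{-h_{k+1}}\setminus I_k$$

has measure at most $C\delta_k$. Since $I_k\subset S_k\subset O_k$ for every $k$,

$$S_k\triangle S_{k-1}\subset(I_k\setminus I_{k-1})\cup(O_{k-1}\setminus O_k).$$

Comparing these sets with $A^{-h_k}$ and $A^{+h_k}$ gives

$$|S_k\triangle S_{k-1}|\le C(\delta_{k-1}+\delta_k). \tag{10}$$

It follows that $|S_L|\le C\bar\delta_0$ and

$$|S_L\setminus A^{+h_{k+1}}|+|A^{-h_{k+1}}\setminus S_L|\le C\bar\delta_k,\qquad0\le k\le L. \tag{11}$$

*Screening.* Since $h_L\asymp\bar h$, a union bound over the Gaussian coefficients gives $\|\hat f-f\|_\infty\le C_0h_L^s$ outside probability $\min(\alpha,\beta)/2$. On this event, $V$ contains all zeros of $f$, and $|f|\le2C_0h_L^s$ on $V$. Condition on such a first observation and put $S=S_L\cap V$.

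*Stochastic error.* Let $x_k=\sum_{j=1}^k(1+H(h_j,\delta_j))$. By (4),

$$\varepsilon^2x_k\le\sum_{j\le k}E_j\min(\tau_j,1). \tag{12}$$

As $A$ varies, $g_k$ takes at most $e^{x_k-k}$ values for $k<n$. Each of $g_n$ and $S$ takes at most $e^{x_L-L}$ values. Apply Lemma 4.1 to all the values of $g_k$, with $y_k=x_k+C$ for $k<n$ and $y_n=x_L+C$. Also bound every $|W(f\mathbf 1_S)|$ by $\sqrt{2y_n}\|f\|_S$. For large $C$, the total exceptional probability is at most $\min(\alpha,\beta)/2$.

Since $\sum g_k=\mathbf 1_S$, the terms $W(g_kf)$ add up to $W(f\mathbf 1_S)$. Thus, simultaneously for all $A$,

$$\big|T_A-\|f\|_S^2\big|\le C\varepsilon\sqrt{y_n}\|f\|_S+C\sum_{k=1}^n\left(b_k+\sqrt{b_k\varepsilon^2y_k/\tau_k}+\varepsilon^2y_k\right),$$

where $b_k=h_k^{2s}|\{g_k\ne0\}|$. By (9) and (10), $\sum b_k\le C\Gamma$.

For $k<n$ we have $\tau_k<1$, and (12) yields

$$\varepsilon^2y_k\le\varepsilon^2y_k/\tau_k\le C\sum_{j\le k}E_j\tau_j/\tau_k.$$

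These bounds sum to at most $C\Gamma$, because $\tau_k$ grows geometrically. For $k=n$ we have $\varepsilon^2y_n/\tau_n\le\varepsilon^2y_n\le C\Gamma$. Therefore

$$\big|T_A-\|f\|_S^2\big|\le\tfrac12\|f\|_S^2+C\Gamma\qquad\text{for all }A. \tag{13}$$

This is trivially true when $L=0$.

*Type I error.* Let $\|f\|_A=0$. Then $|A\setminus V|=0$. Regularity and (6) give $|f|\le Cr^s$ on $A^{+r}$ for $r\le\bar h$. Split $S$ by the neighborhoods $A^{+h_1},\dots,A^{+h_{L+1}}$, and use the screening bound outside the last one. By (11) and (9),

$$\|f\|_S^2\le C\sum_kh_k^{2s}\bar\delta_k\le C\Gamma.$$

By (13), $\phi_A^*=0$ if $C_1$ is large enough.

*Type II error.* Let $\phi_A^*=0$. Then $|A\setminus V|=0$, and (13) gives $\|f\|_S^2\le C\Gamma$. Put $r_k=2h_{k+1}/\theta$. For $x\in A$, regularity shows that $B(x,r_k)\cap A^{-h_{k+1}}$ contains a ball of radius $h_{k+1}$.

Call $x$ *$k$-good* if $|B(x,r_k)\cap S|\ge h_{k+1}^d/2$. If $x$ is not $k$-good, then $B(x,r_k)$ meets $A^{-h_{k+1}}\setminus S$ in measure at least $h_{k+1}^d/2$. By Fubini's theorem and (11), such points have measure at most $C\bar\delta_k$. At a $k$-good point, (6) gives

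$$|f(x)|\le C\mathcal M(f\mathbf 1_S)(x)+Ch_k^s,$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. Use the first good level at each point, and the screening bound if there is none. Since $\mathcal M$ is bounded on $L_2$ and $|A|\le\delta_0$,

$$\|f\|_A^2\le C\|f\|_S^2+Ch_0^{2s}\delta_0+C\sum_{k=0}^Lh_{k+1}^{2s}\bar\delta_k\le C\Gamma.$$

Hence every region with larger energy is rejected.

*Arbitrary regions.* With $S_k=A_k$, inequality (10) is the triangle inequality, so (13) holds with $\Gamma_0$. The screening bound gives $\big|\|f\|_S^2-\|f\|_{A\cap V}^2\big|\le Ch_L^{2s}\delta_L\le C\Gamma_0$. Both error bounds follow. □

**4.3. Proof of Theorem 2.1.** The upper bounds are contained in Theorem 2.3. For the lower bound we adapt the local packing argument of Birgé [3] and Yang & Barron [19]. Let $\phi$ attain $\rho$, and let $h\le\bar h$.

*Step 1: one region.* We claim that

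$$\rho^2\ge ch^{2s}\delta_*,\qquad\delta_*=\min(\Delta,1/J(h)). \tag{14}$$

Choose $A$ with $|A|\ge\Delta/2$. A maximal $2h$-separated subset of $A$ has at least $N=\lceil\delta_*/(2(4h)^d)\rceil$ points. By regularity, $A$ contains $N$ disjoint cubes of side $\theta h$. Place standard bumps on them with independent coefficients $\pm t$, where $t^2=c'\delta_*/(Nh^d)\le1$.

The energy is of order $c'h^{2s}\delta_*$. The divergence from pure noise is at most $Cc'\delta_*J(h)\le Cc'$. For small $c'$, Pinsker's inequality excludes a test with total error below $1/4$. The energy must therefore be below $\rho^2$, which proves (14).

*Step 2: one scale.* Put $\eta=4\lambda^2$. We claim that, for a large constant $C_2$ and all $\delta\ge C_2\rho^2h^{-2s}$,

$$H(h,\delta)\le H(h/\eta,\eta^{2s}\delta)+C(1+\delta J(h)). \tag{15}$$

Let $r=h/\eta$, and assume that the right side is finite. Take any finite $(h,\delta)$-packing $\mathcal P$. A maximal $(r,\eta^{2s}\delta)$-packing is a cover. Hence there are $A_*\in\mathcal A$ and $\mathcal P'\subset\mathcal P$ with

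$$\log\#\mathcal P'\ge\log\#\mathcal P-H(r,\eta^{2s}\delta),\qquad D_r(A,A_*)\le\eta^{2s}\delta\quad(A\in\mathcal P').$$

Use the dyadic grid of side $w\in[r/2,r)$, and put $r'=(\lambda+1)r$. Let $U_*$ consist of the cubes that meet $(A_*^{+r'})^c$. Let $U_A$ consist of the cubes that meet $(A^{+h/2})^c$, together with the cubes of $U_*$ that miss $A$. Denote by $P_*$ and $P_A$ the laws of $Y$ when standard bumps with independent signs are placed on $U_*$ and $U_A$. Under $P_A$ the signal vanishes on $A$.

The cubes of $U_*\setminus U_A$ lie in $A^{+r}\setminus A_*^{+\lambda r}$. Those of $U_A\setminus U_*$ lie in $A_*^{+r'}\setminus A^{+\lambda r'}$, because $h/2-r\ge\lambda r'$. By Lemma 4.2 their total measure is at most $C\delta$. So (8) gives

$$\mathrm{KL}(P_A\|P_*)\le C\delta J(h).$$

Write $A\to A'$ if $|A'\setminus A^{+h}|>\delta/2$. Any two distinct members of $\mathcal P'$ are related in at least one direction. Suppose $A\to A'$ and $x\in A'\setminus A^{+h}$. Since $w<\theta h/4$, the set $A'\cap B(x,h/2)$ contains a grid cube, and that cube belongs to $U_A$. Thus $A'$ contains at least $c\delta h^{-d}$ cubes of $U_A$. Under $P_A$, the energy on $A'$ is therefore at least $c\delta h^{2s}\ge\rho^2$.

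Consequently, the events

$$\{\phi_A=0,\ \text{and }\phi_{A'}=1\text{ for all }A'\in\mathcal P'\text{ with }A\to A'\},\qquad A\in\mathcal P',$$

are disjoint, and each has $P_A$-probability at least $3/4$. Fano's inequality gives $\frac34\log\#\mathcal P'\le C\delta J(h)+\log2$, which proves (15).

*Step 3: iteration.* Put $t_j=h\eta^{-j}$ and $v_j=C_2\rho^2t_j^{-2s}$. Enlarge $C_2$ so that, by (14), $v_j\ge2\min(\Delta,1/J(t_j))$. If $v_j\ge2\Delta$, then $H(t_j,v_j)=0$. Otherwise $v_jJ(t_j)\ge1$.

Suppose first that $v_0<2\Delta$. Iterating (15),

$$1+H(h,v_0)\le C\sum_{j\ge0}v_jJ(t_j)\le\frac{C\rho^2}{\varepsilon^2}\sum_{j\ge0}\min(\tau(t_j),1)\le Cv_0J(h)\log(2+\tau(h)).$$

Since $H(h,\cdot)$ is nonincreasing, $\delta(h)\le Cv_0\log(2+\tau(h))$. This is immediate when $v_0\ge2\Delta$. Multiplying by $h^{2s}$ proves (2).

Finally, for $h\le\varepsilon^{4/(4s+d)}$ we have $\delta(h)=\Delta$, so these terms of $\Gamma$ form a geometric series. There are $O(\log\varepsilon^{-1})$ other terms. Only $O(\log\log\varepsilon^{-1})$ of them have $\tau(h)>1$, and always $\tau(h)\le\log\varepsilon^{-1}$. Summing the lower bound in (2) gives $\Gamma\le C\rho^2\log\varepsilon^{-1}$. □

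**4.4. Proof of Proposition 2.1.** Let $K=\lfloor c\log\varepsilon^{-1}\rfloor$. For $1\le k\le K$, cut the slab $Z_k=\{2^{-k}<x_1\le2^{1-k}\}$ into $N_k=\lceil2^{k\kappa_\infty}\rceil$ equal parallel pieces. Choose dyadic $w_k$ with $w_k^{2s}\asymp2^k\psi_\varepsilon$. For small $c$, all pieces have width at least $4\bar h$, all $w_k\le\bar h$, and $\varepsilon^2N_K\le\psi_\varepsilon$. Note that

$$2^{-k}w_k^{4s+d}\varepsilon^{-4}\asymp N_k. \tag{16}$$

Let $\mathcal A''$ consist of all unions of pieces, and $\mathcal A'$ of the unions lying in a single $Z_k$. Two unions that agree on $Z_1,\dots,Z_k$ differ in measure by at most $2^{-k}$. The Varshamov–Gilbert bound within $Z_k$ gives $H(h,c2^{-k})\ge cN_k$. Thus, for both families, $h\le\bar h$ and small $\delta$,

$$H(h,\delta)\asymp\min(\delta^{-\kappa_\infty},N_K).$$

The first term of this minimum gives $E(h)\le C\psi_\varepsilon$ when $\tau(h)\le1$, and the second does so when $\tau(h)>1$. Hence $\Gamma\le C\psi_\varepsilon\log\varepsilon^{-1}$.

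The family $\mathcal A''$ shatters all the pieces. Fill a fixed fraction of each piece of $Z_k$ with small multiples of standard bumps of side $w_k$. By (16), Lemma 4.3 applies and gives $\rho^2(\varepsilon,\mathcal A'')\ge cK\psi_\varepsilon$. Using only $Z_1$ gives $\rho^2(\varepsilon,\mathcal A')\ge c\psi_\varepsilon$.

For the upper bound on $\mathcal A'$, test each $A\subset Z_k$ by (5), with $\Lambda=A$, $h=w_k$ and $y=N_k+k+y_0$. The exceptional probabilities sum to at most $\min(\alpha,\beta)$. By (16), the right side of (7) is at most $C\psi_\varepsilon$. □

**4.5. Proof of Theorem 2.2.** (i) Let $h_*=\varepsilon^{4/(4s+d)}$. The terms of $\Gamma_0$ with $h\le h_*$ sum to $O(\psi_\varepsilon)$. For the others, $\delta(h)\le CJ(h)^{-1/(1+\kappa)}$, so

$$E(h)\le C\psi_\varepsilon(h_*/h)^\zeta\max(1,\tau(h)),\qquad\zeta=\frac{4s+d}{1+\kappa}-2s>0.$$

When $\tau(h)>1$, the ratio $h_*/h$ is at most a positive power of $\varepsilon$, while $\tau(h)\le\log\varepsilon^{-1}$. Hence $\Gamma_0=O(\psi_\varepsilon)$.

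(ii) The boundary of a regular set has no density points and is therefore null. Thus $D_h\to D_0$ as $h\to0$ for each pair of regions. Fix $\delta\le\Delta$ and a finite $(0,\delta)$-packing of log-cardinality $x>0$. Put $h=(\varepsilon^4x/\delta)^{1/(4s+d)}$. For small $\varepsilon$ we have $\tau(h)\le1$ and $H(h,\delta)\ge x$, so $\delta(h)\ge\delta$. By (2),

$$\liminf_{\varepsilon\to0}\rho^2(\varepsilon,\mathcal A)/\psi_\varepsilon\ge c\,(x\delta^{\kappa_\infty})^{2s/(4s+d)}.$$

The right side can be made arbitrarily large. □

**4.6. Proof of Corollary 2.1.** Define $w$ by $\Delta w^{4s+1}=\varepsilon^4K\log\Delta^{-1}$. The claim is that $\rho^2\asymp\Delta w^{2s}$. The assumption on $\Delta/K$ gives $\tau(w)\le1$ and $\Delta w^{2s}\ge c\varepsilon^2K\log^2\varepsilon^{-1}$.

Round the endpoints to a grid of mesh $\delta/(4K)$ and count the choices. For $\delta\le\Delta$ this gives

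$$1+H(0,\delta)\le CK\log(e/\delta)\le CK(\Delta/\delta)\log\Delta^{-1}.$$

The terms of $\Gamma_0$ are therefore bounded by $\Delta h^{2s}$ for $h\le w$, and by $C\Delta w^{2s}(w/h)^{1/2}$ for $h>w$ with $\tau(h)\le1$. For $\tau(h)>1$ they are at most $C\varepsilon^2K\log\varepsilon^{-1}$, since $\delta(h)\ge\varepsilon^2$. Their sum is at most $C\Delta w^{2s}$.

Conversely, place in $[0,1/2]$, starting at zero, $K$ consecutive groups of $\lfloor1/(2\Delta)\rfloor$ intervals of length $\Delta/K$. Choosing one interval from each group gives a regular subfamily. For it, the Varshamov–Gilbert bound yields $H(w,c\Delta)\ge cK\log\Delta^{-1}$. Hence $\delta(w)\ge c\Delta$, and (2) completes the proof. □

**4.7. Proof of Theorem 2.4.** We use two standard facts about Besov spaces (see DeVore & Popov [8]). First, for $f\in B^s_{p,q}(M)$ and balls $B_i$ of radius $r$ with bounded overlap, there are polynomials $\pi_i$ of degree at most $m$ such that the sequence $\|f-\pi_i\|_{L_p(B_i)}$ has $\ell_p$ norm at most $Cr^s$. Likewise $\|f-P_hf\|_p\le Ch^s$. Second, a sum of functions $\pm t\varphi_Q$ on disjoint cubes of side $h$ and total measure $v$ has Besov norm at most $Cth^{-s}v^{1/p}$.

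Put $a=1-2/p$ and

$$u_\varepsilon=\varepsilon^{4/(4\sigma+d+1+\kappa)},\qquad R(u)=\psi_\varepsilon u^{2s(\kappa_p-\kappa)/(4s+d)}.$$

Then $R(u_\varepsilon)=u_\varepsilon^{2s+a}$ is the second rate in the theorem.

*Upper bounds.* The probabilities $8e^{-y}$, summed over all layers and dyadic $h$, total at most $\min(\alpha,\beta)$. By the statement preceding (7), this proves the claim on Type I error for all $f\in L_2$. Work outside the exceptional event, and suppose that $A$ is not rejected.

Choose $j_\varepsilon$ with $u=u_{j_\varepsilon}\asymp u_\varepsilon$. Cover $A\setminus A^{-u}$ by balls $B_i$ of radius $2u/\theta$, centered in that set and with bounded overlap. Their total measure is at most $Cu$. Each contains a ball $B_i'\subset A^{-u}$ of radius $u$. Equivalence of norms on polynomials gives

$$\|f\|_{B_i}^2\le C\|f\|_{B_i'}^2+C\|f-\pi_i\|_{B_i}^2.$$

Sum over $i$ and use Hölder's inequality. The first $j_\varepsilon$ layers $\Lambda_j$ of $A$ cover $A^{-u}$, so

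$$\|f\|_A^2\le C\sum_{j\le j_\varepsilon}\|f\|_{\Lambda_j}^2+Cu_\varepsilon^{2s+a}. \tag{17}$$

Put $\ell=\log\log\varepsilon^{-1}$ and $z_j=u_j^{-\kappa}+\ell$. For layer $j$, choose dyadic $h$ with $h^{4s+d}\asymp\varepsilon^4z_ju_j^{1-2a}$. Then $\varepsilon^C\le h\le1$, so $y\le Cz_j$. Also $\|f-P_hf\|_{\Lambda_j}^2\le Cu_j^ah^{2s}$. Thus (7) gives

$$\|f\|_{\Lambda_j}^2\le C\psi_\varepsilon(z_ju_j^{\kappa_p})^{2s/(4s+d)}+C\varepsilon^2z_j.$$

Because $\kappa\le d-1$, we have $\varepsilon^2\sum z_j\le C\varepsilon^2u_\varepsilon^{-\kappa}\le Cu_\varepsilon^{2s+a}$. Substituting in (17),

$$\|f\|_A^2\le C\psi_\varepsilon\ell^{2s/(4s+d)}+C\sum_{j\le j_\varepsilon}R(u_j).$$

The sum is of order $\psi_\varepsilon$, $\psi_\varepsilon\log\varepsilon^{-1}$ or $R(u_\varepsilon)$, according as $\kappa$ is below, equal to or above $\kappa_p$. This proves (ii).

When the parameters are known, use only one $h$ for each $j$ and omit the log-log term from $y$. The same argument with $\ell=0$ gives the upper bounds in (i).

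*Lower bounds.* Let $u_\varepsilon\le u\le c$. Each family shatters about $u^{-\kappa}$ convex sets, each having measure of order $u^{1+\kappa}$ and containing a cube with side of order $u$. For (a), take disjoint caps of height $u$ in the central Euclidean ball of radius $1/4$. For (b), take boxes above the level $1/2$ and beneath disjoint smooth bumps of width $u^{1/\nu}$ and height $cu$.

Put $h=c'(\varepsilon^4u^{1-2a-\kappa})^{1/(4s+d)}$, so that $h\le c'u$. For small $c'$, a fixed fraction of each shattered set can be filled by $n_i\asymp u^{1+\kappa}h^{-d}$ cubes of side $h$. On them place the bumps $c''h^su^{-1/p}\varphi_Q$. For small $c''$, all signed partial sums belong to the Besov ball, and

$$n_i\mu_i^4\le C(c'')^4u^{\kappa+2a-1}h^{4s+d}\varepsilon^{-4}\le c_0.$$

Lemma 4.3 gives $\rho^2(\varepsilon,\mathcal A)\ge cu^ah^{2s}\asymp R(u)$. Taking $u$ to be a small constant, and then $u=u_\varepsilon$, completes the proof. □
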